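\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newcommand{\diag}{\mathop{\mathrm{diag}}\nolimits}
\newcommand{\mm}{\mathfrak m}
\newcommand{\cc}{\mathfrak c}
\newcommand{\II}{\mathcal I}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{State space realizations in Jacobson normal form over
principal ideal domains and Artinian local rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The realization theorem of Ito, Schmale and Wimmer is extended from
fields to two classes of rings where the Smith--McMillan form is not
available. Over a principal ideal domain, a transfer matrix of McMillan
degree $\delta$ has a realization in Jacobson normal form if and only if
its partial fraction components are defined over the ring. Dimension
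$O(\delta(n+\log\delta))$ then suffices, where $n$ bounds the degrees of
the irreducible factors of the denominators. This worst-case order is
optimal over every principal ideal domain that is not a field. Over a
commutative Artinian local ring, every transfer matrix has a realization
in Jacobson normal form whose dimension is the length of its state
module.
\end{abstract}

\section{Introduction}

The coefficients of a linear system often lie in a ring rather than a
field. Systems in integer arithmetic are defined over $\mathbb Z$, and
systems with commensurate delays over $\mathbb R[\theta]$ (Sontag 1976).
Convolutional codes for phase modulation are defined over residue rings
of $\mathbb Z$ (see Kuijper and Pinto 2009). In each case one would like
to split a system into uncoupled chains of elementary sections without
leaving the ring.

Over a field this costs no additional states. Kalman (1965) constructed
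minimal realizations in Jordan form over $\mathbb C$ and $\mathbb R$.
Ito, Schmale and Wimmer (2002) obtained minimal realizations in Jacobson
normal form over every field. They use the Smith--McMillan form to
decompose a transfer matrix into terms of rank one, and they realize each
term by a single Jacobson block.

For rings there are three related lines of work. First, minimal
realizations over a principal ideal domain have the same dimension as
over its field of fractions (Rouchaleau, Wyman and Kalman 1972, Eising
and Hautus 1981), but their state matrices need not decompose. Second,
the theory of similarity shows that a change of basis cannot repair this.
For instance, a nilpotent integer matrix has a Jordan form over
$\mathbb Z$ only if the images of all its powers are direct summands (see
Erd\'elyi and T\'oth 2021: Section 2.5). For the difficulties over local
rings of length two we refer to Prasad, Singla and Spallone (2015).
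Third, Kuijper and Pinto (2009) construct minimal trellises of
noncatastrophic codes over the integers modulo a prime power. They use
feedforward shift registers whose states are vectors of digits.

A realization in Jacobson form over a ring may therefore need additional
states, and this paper determines how many are needed in the worst case.
The main result is Theorem~\ref{thm:pid}. Suppose that a transfer matrix
over a principal ideal domain has rank $r$ and McMillan degree $\delta$,
and that its denominators are powers of a monic irreducible polynomial of
degree $n$. We show that it has a realization in Jacobson normal form of
dimension at most
\[
   \delta+128\,\delta\ln r+192\,n(r-1).
\]
The only earlier bound known to us is the elementary one, $r\delta$,
which comes from using a common denominator for all blocks. The logarithm
cannot be removed unless the ring is a field. The theorem also covers
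arbitrary monic denominators, provided that a block may contain different
companion matrices. For Artinian local rings, Theorem~\ref{thm:artin}
gives a realization whose dimension is the length of the state module.
Over a field this is the theorem of Ito, Schmale and Wimmer.
Section~\ref{sec:lower} contains the matching lower bounds.

\section{Jacobson blocks over a ring}

Let $R$ be a commutative ring with $1\neq0$. With a monic polynomial
$p=s^n+a_{n-1}s^{n-1}+\dots+a_0\in R[s]$, $n\geq1$, we associate
\[
 C(p)=\begin{pmatrix}
 0&1&&\\ \vdots&&\ddots&\\ 0&&&1\\ -a_0&-a_1&\cdots&-a_{n-1}
 \end{pmatrix},\qquad
 b_p=\begin{pmatrix}1\\ s\\ \vdots\\ s^{n-1}\end{pmatrix},
\]
and the column $c_p$ with entries $a_i+a_{i+1}s+\dots+a_ns^{n-i}$,
$i=1,\dots,n$, where $a_n=1$. Writing $e_i$ for the unit vectors, we have
\begin{equation}\label{eq:bc}
  (sI-C(p))\,b_p=p\,e_n,\qquad c_p^T\,(sI-C(p))=p\,e_1^T .
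\end{equation}

Let $p_1,\dots,p_k$ be monic of positive degree, not necessarily
distinct. The \emph{mixed Jacobson block} $J(p_1,\dots,p_k)$ is obtained
from $\diag(C(p_1),\dots,C(p_k))$ by setting all $(i,i+1)$-entries equal
to $1$. If every $p_i$ equals $p$, it is the usual \emph{Jacobson block}
$J(p^k)$.

Over a principal ideal domain we call a monic polynomial \emph{basic} if
it is irreducible. Over an Artinian local ring we call it basic if it is
irreducible modulo the maximal ideal. A matrix is in \emph{Jacobson
normal form} if it is a direct sum of blocks $J(p^k)$ with basic
polynomials $p$. Mixed blocks are not admitted in this definition.

\section{Notation}

By a rational matrix we mean a polynomial matrix over $R$ divided by a
monic polynomial. Division with remainder defines its strictly proper
part, denoted by $\pi_-$. A \emph{transfer matrix} is a strictly proper
rational matrix $T$, of size $q\times t$ say. A \emph{realization} of
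dimension $D$ is a triple $(F,G,H)$ over $R$ with $F\in R^{D\times D}$
and
\[
   T=H(sI-F)^{-1}G .
\]
It is a \emph{Jacobson realization} if $F$ is in Jacobson normal form.
A sum of transfer matrices is realized by the direct sum of realizations
of the summands.

Strictly proper vectors form an $R[s]$-module under
$f\cdot x=\pi_-(fx)$. The \emph{state module} $X(T)$ is the submodule
generated by the columns of $T$. Let $R^D_F$ be the module $R^D$ on which
$s$ acts as $F$. Since
\begin{equation}\label{eq:shift}
   \pi_-\bigl(f\,(sI-F)^{-1}\bigr)=f(F)(sI-F)^{-1},\qquad f\in R[s],
\end{equation}
the map $\Omega x=H(sI-F)^{-1}x$ is $R[s]$-linear on $R^D_F$. Its image
contains $X(T)$. Thus $X(T)$ is a quotient of a submodule of $R^D_F$.

We write $\ell$ for the length of a module. If $R$ is Artinian local, we
put $\delta(T)=\ell_R(X(T))$. If $R$ is a principal ideal domain,
$\delta(T)$ is the rank of $X(T)$ over $R$. This is the McMillan degree
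over the field of fractions, and no realization has smaller dimension.
The two definitions agree for fields. Finally, $N_r=J(s^r)$ is the
nilpotent Jordan block of order $r$.

\section{A single block}

The rank one formula of Ito, Schmale and Wimmer (2002: Theorem 4.1) does
not depend on $R$ being a field. We record it for mixed blocks. Let
$J=J(p_1,\dots,p_k)$, $f=p_1\cdots p_k$, $D=\deg f$, and
\[
 \beta=\begin{pmatrix}b_{p_1}\\ p_1b_{p_2}\\ \vdots\\
        p_1\cdots p_{k-1}b_{p_k}\end{pmatrix},\qquad
 \gamma=\begin{pmatrix}p_2\cdots p_kc_{p_1}\\ \vdots\\
        p_kc_{p_{k-1}}\\ c_{p_k}\end{pmatrix}.
\]
The entries of either column are monic, with degrees $0,\dots,D-1$ in
some order. Hence they form an $R$-basis of $R[s]/(f)$.

\begin{theorem}\label{thm:block}
For $h\in R[s]^q$ and $g\in R[s]^t$ define constant matrices $H$ and $G$
by $h\equiv H\beta$ and $g\equiv G^T\gamma$ modulo $f$. Then
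\[
   H(sI-J)^{-1}=\pi_-\bigl(hf^{-1}\gamma^T\bigr),\qquad
   H(sI-J)^{-1}G=\pi_-\bigl(hf^{-1}g^T\bigr).
\]
Moreover, $R^D_J\cong R[s]/(f)$.
\end{theorem}

\begin{proof}
The first entry of $b_p$ and the last entry of $c_p$ are $1$. So
\eqref{eq:bc}, applied block by block, gives
\[
   (sI-J)\beta=fe_D,\qquad \gamma^T(sI-J)=fe_1^T .
\]
Let $\beta_i$ be the $i$-th entry of $\beta$. Modulo $f$ we have
$J\beta\equiv s\beta$, hence $e_1^T\beta_i(J)\beta\equiv\beta_i$. It
follows that $e_1^T\beta_i(J)=e_i^T$. By \eqref{eq:shift},
\[
  \pi_-\bigl(\beta_if^{-1}\gamma^T\bigr)
  =\pi_-\bigl(\beta_ie_1^T(sI-J)^{-1}\bigr)=e_i^T(sI-J)^{-1}.
\]
Thus $(sI-J)^{-1}=\pi_-(\beta f^{-1}\gamma^T)$, and both formulas follow.
The vectors $e_D,Je_D,\dots,J^{D-1}e_D$ form a basis of $R^D$, and
$(sI-J)\beta=fe_D$ implies $f(J)e_D=0$. This proves the last assertion.
\end{proof}

The problem is therefore to write a rational matrix as a sum of terms
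$hf^{-1}g^T$ in which the total degree of the denominators is small.

\section{Reduction over a principal ideal domain}

In this section $R$ is a principal ideal domain with field of fractions
$K$, and $A=R[s]$. Let $p_1,\dots,p_m$ be distinct basic polynomials. Put
$p=p_1\cdots p_m$ and $n=\deg p$.

\begin{theorem}\label{thm:pid}
Let $W$ be a matrix of rank $r\geq1$ over $A[1/p]$, and let
$\delta=\delta(\pi_-W)$. Then
\begin{equation}\label{eq:dec}
   W=\sum_{i=1}^r h_i\,\frac1{f_i}\,g_i^T ,
\end{equation}
where $h_i,g_i$ are vectors over $A$, each $f_i$ is a product of powers
of $p_1,\dots,p_m$, and
\begin{equation}\label{eq:bound}
   \sum_{i=1}^r\deg f_i\;\leq\;\delta+128\,\delta\ln r+192\,n(r-1).
\end{equation}
Hence $\pi_-W$ has a realization of dimension $\sum\deg f_i$ whose state
matrix is a direct sum of at most $r$ mixed Jacobson blocks. For $m=1$
this is a Jacobson realization.
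\end{theorem}

For $r=1$ the bound is $\delta$, and the realization is minimal. If in
addition $m=1$ and $R$ is a field, we recover Theorem 4.1 of Ito, Schmale
and Wimmer. We have not tried to optimize the constants.

\begin{corollary}\label{cor:pid}
Let $T\neq0$ be a $q\times t$ transfer matrix over $A[1/p]$, with partial
fraction decomposition $T=T_{p_1}+\dots+T_{p_m}$ over $K$. Then $T$ has a
Jacobson realization over $R$ if and only if each $T_{p_\mu}$ has its
entries in $A[1/p_\mu]$. In that case there is one of dimension at most
\[
   \delta\,\bigl(1+128\ln\min(q,t,\delta)+192\max_\mu\deg p_\mu\bigr),
   \qquad \delta=\delta(T).
\]
\end{corollary}

\begin{proof}
Basic polynomials remain irreducible over $K$. By uniqueness of partial
fractions, those blocks of a Jacobson realization which belong to $p_\mu$
realize $T_{p_\mu}$. So the condition is necessary. Conversely, apply
Theorem~\ref{thm:pid} to each nonzero $T_{p_\mu}$. Its rank is at most
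$\min(q,t,\delta(T_{p_\mu}))$, and the numbers $\delta(T_{p_\mu})$ add up
to $\delta$.
\end{proof}

The proof of Theorem~\ref{thm:pid} is an elimination with multipliers
that need not be unimodular. It requires four lemmas. The first provides
a square denominator, the next two provide a pivot of small degree, and
the last one describes an elimination step.

For $k\in\mathbb N^m$ we write $p^k=p_1^{k_1}\cdots p_m^{k_m}$.
Inequalities and rounding of exponents are understood componentwise, and
a number stands for the corresponding constant vector. The sign $\sim$
means equality up to a unit. Let $O_\mu$ be the discrete valuation ring
$A_{(p_\mu)}=K[s]_{(p_\mu)}$. For a $q\times t$ matrix $W$ over $A[1/p]$
we define $\nu(W)\in\mathbb N^m$ by
\[
   \nu_\mu(W)=\ell_{O_\mu}\bigl((WO_\mu^t+O_\mu^q)/O_\mu^q\bigr).
\]
The modules on the right are the primary components of
$X(\pi_-W)\otimes_RK$. Therefore
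\begin{equation}\label{eq:deltanu}
   \delta(\pi_-W)=\sum_\mu\nu_\mu(W)\deg p_\mu .
\end{equation}

The ring $A$ is factorial and has global dimension at most two. Its
finitely generated projective modules are free (Seshadri 1958). Hence the
kernel of a matrix over $A$ is free. The quotient by such a kernel is
torsion free. So a basis matrix of the kernel has a one-sided inverse
over the localization of $A$ at any prime element, and its maximal minors
have no common prime factor. Factorizations of the following kind are
familiar from two-dimensional systems theory (Morf, L\'evy and Kung
1977).

\begin{lemma}\label{lem:fraction}
A matrix $W$ of rank $r\geq 1$ over $A[1/p]$ can be written as
$W=LP^{-1}S$ with $L,P,S$ over $A$, where $P$ is $r\times r$ and
$\det P\sim p^{\nu(W)}$.
\end{lemma}

\begin{proof}
The rows over $A$ that lie in the $K(s)$-row space of $W$ form a kernel.
Let the $r$ rows of $S$ be a basis of it. Then $W=W_0S$ with $W_0$ over
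$A[1/p]$, and $W_0O_\mu^r=WO_\mu^t$. Choose $k$ such that $p^kW_0$ is
polynomial. The module $\{x\in A^r: W_0x\in A^q\}$ contains $p^kA^r$ and
is isomorphic to the kernel of $(p^kW_0,\,-p^kI)$. So it equals $PA^r$
for an $r\times r$ matrix $P$ whose determinant divides a power of $p$.
Multiplication by $W_0$ induces an isomorphism
\[
   O_\mu^r/PO_\mu^r\cong(WO_\mu^t+O_\mu^q)/O_\mu^q .
\]
Hence $\det P\sim p^{\nu(W)}$. Put $L=W_0P$.
\end{proof}

Now let $B$ be a regular local ring of dimension two, with maximal ideal
$\mm$ and residue field $\kappa$. By a \emph{valuation of $B$} we mean a
discrete rank one valuation $v$ of its field of fractions that is
nonnegative on $B$ and positive on $\mm$. Its valuation ring is denoted
by $O_v$, and $v(\cc)$ is the least value of $v$ on an ideal $\cc$. We
use three known facts.
\begin{itemize}
\item[(F1)] If $f\in B$ and $v(f)\geq v(\cc)$ for all valuations of $B$,
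then $f^2\in\cc$. Indeed, $f$ is integral over $\cc$ by the valuative
criterion (Huneke and Swanson 2006: Section 6.8). The integral closure of
$\cc^2$ lies in $\cc$ by the Brian\c con--Skoda theorem (Lipman and
Sathaye 1981).
\item[(F2)] The residue field of $O_v$ has transcendence degree at most
$1$ over $\kappa$ (Abhyankar 1956).
\item[(F3)] If $\cc$ is $\mm$-primary, then
$\ell(B/\cc^2)\leq6\,\ell(B/\cc)$. Indeed, the multiplicity satisfies
$e(\cc)\leq2\,\ell(B/\cc)$ (Lech 1960). After an extension of the residue
field, $\cc$ contains an ideal $\mathfrak q$ generated by a regular
sequence of two elements with $\ell(B/\mathfrak q)=e(\cc)$. Then
$\ell(B/\cc^2)\leq\ell(B/\mathfrak q^2)=3\,e(\cc)$.
\end{itemize}
We write $\II(x)$ for the ideal generated by the entries of a vector $x$.

\begin{lemma}\label{lem:local}
Let $B$ be complete. Let $0\neq f\in\mm$, $E\in B^{c\times d}$ and
$b\in B^{1\times d}$. Assume that, for every valuation $v$ of $B$, at
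least $18$ invariant factors of $E$ over $O_v$ divide $f$. Then
$f^4\in\II(b+yE)$ for some $y\in B^{1\times c}$.
\end{lemma}

\begin{proof}
For a valuation $v$ write $E=U_v\Sigma_vV_v$, where $U_v,V_v$ are
invertible over $O_v$ and $\Sigma_v$ is the Smith form. Its diagonal
entries satisfy $v(\sigma_i)\leq v(f)$ for $i\leq18$.

\emph{Case 1: $\kappa$ is infinite.} Let $Y=(Y_1,\dots,Y_c)$ be a row of
indeterminates. The ring $B'=B[Y]_{\mm B[Y]}$ is regular local of
dimension two. Suppose that a valuation $v'$ of $B'$ satisfies
$v'(\II(b+YE))>v'(f)$. It restricts to a valuation $v$ of $B$. Put
$Y'=YU_v$ and $b'=bV_v^{-1}$. Then
\[
   v'(Y'_i+b'_i/\sigma_i)>0,\qquad i=1,2 .
\]
So the residues of $Y'_1$ and $Y'_2$ lie in the residue field $\kappa_v$
of $O_v$. The residues of $Y_1,\dots,Y_c$ therefore lie in the field
generated over $\kappa_v$ by the residues of $Y'_3,\dots,Y'_c$. By (F2),
this field has transcendence degree at most $c-1$ over $\kappa$. But the
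residues of $Y_1,\dots,Y_c$ are algebraically independent over $\kappa$,
because the residue field $\kappa(Y)$ of $B'$ embeds in that of $O_{v'}$.
So there is no such $v'$.

By (F1) we have $f^2\in\II(b+YE)B'$. Thus $\theta f^2\in\II(b+YE)B[Y]$
for some polynomial $\theta\notin\mm B[Y]$. Since $\kappa$ is infinite,
there is a $y$ such that $\theta(y)$ is a unit. Substituting $Y=y$ gives
$f^2\in\II(b+yE)$.

\emph{Case 2: $\kappa$ has $Q$ elements.} We first show that $B$ has at
most $Q^{2l-2}$ ideals of colength $l\geq1$. (The exact number was found
by Lustig 1955.) Let $\mm=(x,z)$. For an ideal $\cc$ of colength $l$ let
$a_i$ be the colength of $(\cc:x^i)+(x)$. Then $a_0\geq a_1\geq\cdots$ is
a partition of $l$, and $\cc'=(\cc:x)$ has the partition
$(a_1,a_2,\dots)$. Since $B/(x)$ is a discrete valuation ring,
\[
   \cc=x\cc'+(z^{a_0}+xg)
\]
for some $g\in B$, which matters only modulo $\cc'$. The condition
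$z^{a_0}+xg\in\cc'$ confines $g$ to one coset of the kernel of $x$ on
$B/\cc'$. This kernel has length $a_1$. By induction, at most
$Q^{a_1+a_2+\cdots}\leq Q^{l-1}$ ideals have a given partition. There are
at most $2^{l-1}\leq Q^{l-1}$ partitions of $l$, and the count follows.

Call $\cc$ \emph{critical} if $\cc=\{g\in B:v(g)>2v(f)\}$ for some
valuation $v$. Fix such a $\cc$ and $v$, and let $l$ be the colength of
$\cc$. The ideal $\cc_0=\{g\in B:v(g)>v(f)\}$ is $\mm$-primary, and
$\cc_0^2\subset\cc$. By (F3), $\ell(B/\cc_0)\geq l/6$.

The set of all $y$ with $\II(b+yE)\subset\cc$ is empty or a coset of
\[
   \Lambda=\{y\in B^{1\times c}:\II(yE)\subset\cc\}.
\]
For $y\in\Lambda$ the first $18$ entries of $yU_v$ have values greater
than $v(f)$. The first $18$ columns of $U_v$ contain an $18\times18$
submatrix that is invertible over $O_v$. If $y\in\Lambda$ is supported on
the row indices of this submatrix, all its entries must therefore lie in
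$\cc_0$. Hence
\[
   \ell(B^{1\times c}/\Lambda)\geq18\,\ell(B/\cc_0)\geq3l .
\]

Choose $y$ at random according to the Haar measure of the compact group
$B^{1\times c}$. The probability that $\II(b+yE)$ lies in some critical
ideal is at most
\[
   \sum_{l\geq1}Q^{2l-2}\,Q^{-3l}=\frac1{Q^2(Q-1)}<1 .
\]
So there is a $y$ with $v(\II(b+yE))\leq v(f^2)$ for all $v$. Now (F1)
gives $f^4\in\II(b+yE)$.
\end{proof}

\begin{lemma}\label{lem:pivot}
Let $P\in A^{d\times d}$, $d>18$, and $\det P\sim p^\nu$. Then there are
$u,w\in A^d$ and $k\in\mathbb N^m$ such that
\[
   u^TPw=p^k,\qquad k\leq\frac{4\nu}{d-18}+8 .
\]
\end{lemma}

\begin{proof}
Write $P=p^aP_0$, where $p^a$ is the greatest common divisor of the
entries. Then $a\leq\nu/d$. If $R$ is a field, the Smith form shows that
$k=a$ will do. Otherwise $R$ is infinite and embeds in each domain
$A/(p_\mu)$. Since $P_0$ is nonzero modulo each $p_\mu$, we can choose
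$z\in R$ such that $u_0^T=(1,z,\dots,z^{d-1})$ satisfies
$u_0^TP_0\not\equiv0$ modulo each $p_\mu$. The ideal
$\mathfrak a=\II(u_0^TP_0)+(p)$ then lies in no prime of height one. So
only finitely many primes contain it, and they are maximal ideals of
height two.

For a row $y$ of length $d-1$ put
\[
   u(y)^T=u_0^T+(0,\;py),\qquad \cc(y)=\II\bigl(u(y)^TP_0\bigr).
\]
The first entry of $u(y)$ is $1$. Multiplication by the adjugate of $P_0$
shows that $\cc(y)$ contains $\det P_0$, and hence a power of $p$. As
$u(y)\equiv u_0$ modulo $p$, the radical of $\cc(y)$ contains
$\mathfrak a$. This remains true when $y$ has its entries in an extension
ring of $A$.

Let $\mm\supset\mathfrak a$ be maximal, and let $B$ be the completion of
$A_\mm$. It is regular of dimension two. Let $\tilde P$ consist of the
last $d-1$ rows of $P$. For any valuation $v$ of $B$, the product of the
$d-1$ invariant factors of $\tilde P$ over $O_v$ divides $\det P$. So
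each of the first $18$ has value at most $v(p^\nu)/(d-18)$.
Lemma~\ref{lem:local} therefore applies to
\[
   b=u_0^TP,\qquad E=p\tilde P,\qquad f=p^\varepsilon,\quad
   \varepsilon=1+\Bigl\lceil\frac{\nu}{d-18}\Bigr\rceil .
\]
It gives a row $y_\mm$ over $B$ with $p^{4\varepsilon-a}\in\cc(y_\mm)$.

The ideal $\cc(y_\mm)$ contains $\mm^jB$ for some $j$. If
$y\equiv y_\mm$ modulo $\mm^{j+1}B$, then
$\cc(y_\mm)\subset\cc(y)B+\mm\,\cc(y_\mm)$, and Nakayama's lemma gives
$\cc(y_\mm)\subset\cc(y)B$. By the Chinese remainder theorem, one row $y$
over $A$ satisfies these congruences for all $\mm\supset\mathfrak a$.
Since completion is faithfully flat, $p^{4\varepsilon-a}\in\cc(y)A_\mm$
for these $\mm$. For every other maximal ideal we have
$\cc(y)A_\mm=A_\mm$. Hence $p^{4\varepsilon-a}\in\cc(y)$, and the
assertion holds with $u=u(y)$ and $k=4\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:step}
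Let $P\in A^{d\times d}$, $d\geq2$, $\det P\sim p^\nu$, and let
$u^TPw=p^k$ with $u,w\in A^d$. Then
\[
   P^{-1}=w\,p^{-k}u^T+V_1P_1^{-1}U_1^T
\]
with $U_1,V_1,P_1$ over $A$, where $P_1$ has order $d-1$ and $\det P_1$
divides $p^{\nu+k}$.
\end{lemma}

\begin{proof}
Let the columns of $V_1$ and $U_1$ be bases of the kernels of the rows
$u^TP$ and $(Pw)^T$, respectively. With $U=(u,U_1)$ and $V=(w,V_1)$ we
have
\begin{equation}\label{eq:step}
   U^TPV=\diag(p^k,P_1),\qquad P_1=U_1^TPV_1 .
\end{equation}
The signed maximal minors of $V_1$ form a row $z$ with $\det V=zw$. This
row is proportional to $u^TP$, and its entries have no common prime
factor. So $u^TP=gz$ with $g\in A$, and $\det V$ divides $p^k$. In the
same way $\det U$ divides $p^k$. Now take determinants and inverses in
\eqref{eq:step}.
\end{proof}

The determinant may grow at each step. We therefore stop after one eighth
of the possible steps and then choose a new denominator.

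\begin{proof}[Proof of Theorem~\ref{thm:pid}]
Put $\nu=\nu(W)$. We show by induction on $r$ that \eqref{eq:dec} holds
with $f_i=p^{k^{(i)}}$ and
\begin{equation}\label{eq:phi}
   \sum_i k^{(i)}\leq\varphi(r):=\nu+128\,\nu\ln r+192\,(r-1).
\end{equation}
By \eqref{eq:deltanu} this implies \eqref{eq:bound}. The statements on
realizations then follow from Theorem~\ref{thm:block}; terms with $f_i=1$
are omitted.

Write $W=LP^{-1}S$ as in Lemma~\ref{lem:fraction}. Since $p^\nu P^{-1}$
is polynomial, there is a decomposition with $k^{(i)}=\nu$ for all $i$.
This settles the case $r<144$, in which $r\leq1+128\ln r$.

Let $r\geq144$. Put $c=\lceil r/8\rceil$ and $\tau=16\nu/r+24$. Starting
from $P$, we apply Lemmas~\ref{lem:pivot} and~\ref{lem:step} $c$ times in
succession. We claim that all pivot exponents are at most $\tau$. Suppose
that this holds for the first $i$ steps, where $0\leq i\leq c-1<r/8$. The
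remaining matrix has order $d=r-i$, and $d-18\geq3r/4$. The exponent of
its determinant is at most $\nu+\tau r/8$. So the next pivot exponent is
at most
\[
   \frac{16}{3r}\Bigl(\nu+\frac{\tau r}8\Bigr)+8
   =\frac\tau3+\frac{2\tau}3=\tau ,
\]
as claimed.

Let $k=\lfloor\tau\rfloor$. After multiplying numerators by suitable
powers of the $p_\mu$, we obtain
\[
   W=\sum_{i=1}^ch_i\,p^{-k}g_i^T+W_1 .
\]
Here $W_1$ factors through a matrix of order $r-c$, so its rank is $r-c$.
The matrices $p^kW_1$ and $p^kW$ differ by a polynomial matrix. Hence
\[
   \nu(p^kW_1)=\nu(p^kW)\leq\nu .
\]
Apply the induction hypothesis to $p^kW_1$ and divide the result by
$p^k$. This gives a decomposition of $W$ into $r$ terms whose exponents
add up to at most $rk+\varphi(r-c)$. Since $r-c\leq7r/8$ and
$\ln(8/7)\geq1/8$,
\[
   \varphi(r)-\varphi(r-c)\geq16\nu+24r\geq rk .
\]
This proves \eqref{eq:phi}.
\end{proof}

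\section{Reduction over an Artinian local ring}

Now let $R$ be Artinian local with residue field $\kappa$. For each monic
irreducible polynomial over $\kappa$ we fix a monic lift $p\in R[s]$. We
also fix a set $\mathcal D\subset R$ of representatives of $\kappa$,
whose elements we call digits.

\begin{theorem}\label{thm:artin}
Every transfer matrix $T$ over $R$ has a Jacobson realization of
dimension $\delta=\delta(T)$ with the following properties.
\begin{itemize}
\item[\rm(a)] The block $J(p^k)$ occurs
$(2\lambda_k-\lambda_{k-1}-\lambda_{k+1})/\deg p$ times, where
$\lambda_j$ is the $R$-length of the kernel of $p^j$ on $X(T)$.
\item[\rm(b)] The map $\Omega x=H(sI-F)^{-1}x$ is a bijection from
$\mathcal D^\delta$ onto $X(T)$.
\end{itemize}
\end{theorem}

For a field this is the minimal realization theorem of Ito, Schmale and
Wimmer. For a finite ring, (b) expresses minimality of the number of
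states. Each state can be replaced by the unique digit vector with the
same future output, which gives a machine with $|X(T)|$ states. No
sequential machine with the same input-output map has fewer, because the
elements of $X(T)$ are distinct free responses to past inputs.

The proof adapts the classical construction of Jordan chains, and the
numbers in (a) are analogues of the Ulm invariants (Kaplansky 1954).
Digit coordinates for modules were used by Vazirani, Saran and Rajan
(1996) and by Kuijper and Pinto (2009).

\begin{proof}
Call $y_1,\dots,y_l$ a \emph{composition sequence} of a module if the
submodules generated by its initial segments form a composition series.
The $R[s]$-module $X=X(T)$ has finite length. It is the direct sum of
components $X_p$, where $p$ is nilpotent on $X_p$ and invertible on the
other components.

Fix $p$, and let $Z_k$ be the kernel of $p^k$ on $X$. Multiplication by
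$p$ embeds $Z_{k+1}/Z_k$ in $Z_k/Z_{k-1}$. We work downwards from a $k$
with $Z_k=X_p$. Suppose that representatives of a composition sequence of
$Z_{k+1}/Z_k$ over $R[s]$ have been chosen. Multiply them by $p$, and
append new elements of $Z_k$ to obtain a composition sequence of
$Z_k/Z_{k-1}$. Every composition factor is isomorphic to
$\kappa[s]/(p)$ and has $R$-length $\deg p$. So the number of new
elements is the number in (a).

Denote the new elements by $x_i$, and let $k_i$ be the stage at which
$x_i$ was appended. In a suitable order, the elements $p^j\cdot x_i$ with
$0\leq j<k_i$ form a composition sequence of $X_p$ over $R[s]$. The
entries $c_{p,l}$ of $c_p$ give a $\kappa$-basis of $\kappa[s]/(p)$.
Therefore the elements
\begin{equation}\label{eq:digits}
   (c_{p,l}\,p^j)\cdot x_i,\qquad 1\leq l\leq\deg p,\quad 0\leq j<k_i,
\end{equation}
taken for all $p$ and $i$, can be ordered into a composition sequence of
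$X$ over $R$. Their number is $\delta$, and every element of $X$ is a
unique combination of them with coefficients in $\mathcal D$.

Let $f_i=p^{k_i}$, where $p$ is the polynomial belonging to $x_i$. Since
$f_i\cdot x_i=0$, we have $x_i=h_i/f_i$ with $h_i$ polynomial. The $x_i$
generate $X$, which contains the columns of $T$. Hence
$T=\sum_i\pi_-(h_if_i^{-1}g_i^T)$ with polynomial vectors $g_i$. Apply
Theorem~\ref{thm:block} to each term and form the direct sum. By the
first formula of that theorem, the columns of $H(sI-F)^{-1}$ are exactly
the elements \eqref{eq:digits}. This proves (b).
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
In {\rm(a)} and {\rm(b)} let $R$ be a principal ideal domain with a prime
element $\varpi$.
\begin{itemize}
\item[\rm(a)] Let $p$ be basic of degree $n$, and let $a,r\geq1$. The
matrix $T=(p^aI_r-\varpi N_r)^{-1}$ has McMillan degree $\delta=nar$.
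Each of its Jacobson realizations has dimension at least
\[
   \frac\delta r\sum_{j=1}^r\Bigl\lfloor\frac rj\Bigr\rfloor
   \;\geq\;\frac12\,\delta\ln(r+1).
\]
\item[\rm(b)] If $n$ divides $\delta$, there is a transfer matrix of
McMillan degree $\delta$, with a basic common denominator of degree $n$,
whose Jacobson realizations all have dimension at least $n\delta$.
\item[\rm(c)] Let $R$ be Artinian local of length $e$ with principal
maximal ideal $(\varpi)$, and let $D\geq2$. Then $T=1/(s^D-\varpi)$ has a
realization of dimension $D$. Each of its Jacobson realizations has
dimension at least $\delta(T)=eD$, whichever basic polynomials are used.
\end{itemize}
\end{theorem}

Let us compare these bounds with the constructions. Fix a principal ideal
domain that is not a field, and let $n$ divide $\delta$. Consider the
transfer matrices of McMillan degree $\delta$ that have Jacobson
realizations and whose denominators have irreducible factors of degree at
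most $n$. By Corollary~\ref{cor:pid}, by (b), and by (a) with
$r=\delta/n$, the worst-case value of the least dimension of a Jacobson
realization lies between
\[
   \tfrac14\,\delta\,(n+\ln\delta)\qquad\text{and}\qquad
   193\,\delta\,(n+\ln\delta).
\]
We claim no such optimality for realizations with mixed blocks. Over the
rings in (c), any realization of dimension $D$ gives $\delta(T)\leq eD$.
So by Theorem~\ref{thm:artin} the passage to Jacobson form multiplies the
dimension by at most $e$, and this factor is attained.

All three parts rest on one inequality.

\begin{lemma}\label{lem:length}
Let $R$ be Artinian local, and let $T$ have a realization whose state
matrix is a direct sum of blocks $J(p_i^{k_i})$ with monic $p_i$. If
$f\in R[s]$ annihilates $X(T)$, then
\[
   \ell_R(X(T))\leq\sum_i\ell_R\bigl(R[s]/(f,p_i^{k_i})\bigr).
\]
\end{lemma}

\begin{proof}
The module $X(T)$ is a quotient of a submodule $Y$ of
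$M=\bigoplus R[s]/(p_i^{k_i})$. The kernel and the cokernel of an
endomorphism of a module of finite length have the same length. Hence
\[
  \ell(X(T))\leq\ell(Y/fY)=\ell(\ker f|_Y)\leq\ell(\ker f|_M)=\ell(M/fM).
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) We have $T=\sum_{j=1}^r(\varpi N_r)^{j-1}p^{-aj}$. The module $X(T)$
is isomorphic to the cokernel of $p^aI_r-\varpi N_r$, so $\delta=nar$. As
in the proof of Corollary~\ref{cor:pid}, we may delete from a Jacobson
realization all blocks that do not belong to $p$. Let $J(p^{k_i})$ be the
remaining blocks, and let $m_j$ be the number of $i$ with $k_i\geq aj$.

Fix $j\leq r$. Replace $G$ by $p(F)^{aj-1}G$ and reduce modulo
$\varpi^j$. By \eqref{eq:shift}, the result is a realization of
\[
   \pi_-(p^{aj-1}T)=\varpi^{j-1}N_r^{j-1}\,p^{-1}
\]
over $R/(\varpi^j)$. The blocks with $k_i<aj$ now receive no input and
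can be deleted. The state module is $(R[s]/(\varpi,p))^{r-j+1}$, so
Lemma~\ref{lem:length} with $f=p$ gives $n(r-j+1)\leq nj\,m_j$. Thus
$m_j\geq\lfloor r/j\rfloor$. The dimension of the original realization is
at least $n\sum k_i\geq na\sum_jm_j$. Finally,
$\lfloor r/j\rfloor\geq r/(2j)$.

(b) The matrix $F_0=\varpi\,C(s^n-\varpi)$ has the characteristic
polynomial $p=s^n-\varpi^{n+1}$. This is irreducible, since $s^n-\varpi$
is an Eisenstein polynomial. Let $T$ be the block diagonal matrix with
$\delta/n$ blocks $(sI-F_0)^{-1}$. Again we keep only the Jacobson blocks
that belong to $p$. Modulo $\varpi$ we have $T\equiv s^{-1}I_\delta$.
Lemma~\ref{lem:length} with $f=s$ shows that there are at least $\delta$
blocks. Each of them has order at least $n$.

(c) Let $f=s^D-\varpi$. Theorem~\ref{thm:block} gives a realization with
state matrix $C(f)$, and $X(T)\cong R[s]/(f)$ has length $eD$. The ring
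$R[s]/(f)$ is local with maximal ideal $(s)$. In this ring a basic
polynomial $p$ is a unit unless $p=s-\varpi z$ with $z\in R$. In that
case $p=s(1-zs^{D-1})$ is associated to $s$. In both cases
$\ell(R[s]/(f,p^k))\leq k$, and Lemma~\ref{lem:length} gives the bound.
\end{proof}

\section{Two examples}

(1.) Let $R=\mathbb Z$ and
\[
 T=(sI-2N_4)^{-1}=\begin{pmatrix}
 s^{-1}&2s^{-2}&4s^{-3}&8s^{-4}\\
 0&s^{-1}&2s^{-2}&4s^{-3}\\
 0&0&s^{-1}&2s^{-2}\\
 0&0&0&s^{-1}\end{pmatrix}.
\]
Over $\mathbb Q$ a single Jordan block of order $4$ suffices. Over
$\mathbb Z$, Theorem~\ref{thm:lower}(a) requires dimension at least
$4+2+1+1=8$. This value is attained, because
\[
 T=\frac{(2e_1+se_2)(s^2e_2+2se_3+4e_4)^T}{s^4}
   +\frac{e_3(se_3+2e_4)^T}{s^2}+\frac{e_1e_1^T}s+\frac{e_4e_4^T}s .
\]
Theorem~\ref{thm:block} gives $F=\diag(N_4,N_2,0,0)$ and
\[
 H=\left(\begin{array}{cccc|cc|c|c}
 2&0&0&0&0&0&1&0\\ 0&1&0&0&0&0&0&0\\
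 0&0&0&0&1&0&0&0\\ 0&0&0&0&0&0&0&1\end{array}\right),
\]
\[
 G^T=\left(\begin{array}{cccc|cc|c|c}
 0&0&0&0&0&0&1&0\\ 0&1&0&0&0&0&0&0\\
 0&0&2&0&1&0&0&0\\ 0&0&0&4&0&2&0&1\end{array}\right).
\]

This realization is not reachable, and Theorem~\ref{thm:pid} would be
false for reachable realizations. To see this, take a reachable
realization of $T=(sI-2N_r)^{-1}$ by nilpotent Jordan blocks. Then
$\Omega$ maps onto $X(T)\cong\mathbb Z^r$, where $s$ acts as $2N_r$.
Since $s$ vanishes modulo $2$, the images of the cyclic generators of the
blocks must span $(\mathbb Z/2\mathbb Z)^r$. The generator of a block of
order at most $j$ is mapped into the kernel of $N_r^j$, which has rank
$j$. So at least $r-j$ blocks have order greater than $j$, and the
dimension is at least $r(r+1)/2$.

\medskip\noindent
(2.) Let $R=\mathbb Z/4\mathbb Z$ and
\[
   T=\frac1{s^2-2}=\frac{s^2+2}{s^4}.
\]
Here $\delta(T)=4$, and Theorem~\ref{thm:artin} leads to $F=N_4$,
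$G=e_4$, $H=(2,0,1,0)$. The $16$ vectors in $\{0,1\}^4$ represent the
$16$ elements of $X(T)$. By Theorem~\ref{thm:lower}(c), no Jacobson
realization has smaller dimension.

\section*{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{1ex}

{\sc Abhyankar, S.}, 1956, On the valuations centered in a local domain.
{\em Amer. J. Math.}, {\bf 78}, 321--348.

{\sc Eising, R.}, and {\sc Hautus, M.L.J.}, 1981, Realization algorithms
for systems over a principal ideal domain. {\em Math. Syst. Theory},
{\bf 14}, 353--366.

{\sc Erd\'elyi, M.}, and {\sc T\'oth, \'A.}, 2021, Matrix Kloosterman
sums. arXiv:2109.00762.

{\sc Huneke, C.}, and {\sc Swanson, I.}, 2006, {\em Integral Closure of
Ideals, Rings, and Modules} (Cambridge: Cambridge University Press).

{\sc Ito, N., Schmale, W.}, and {\sc Wimmer, H.K.}, 2002, Minimal state
space realizations in Jacobson normal form. {\em Int. J. Control},
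{\bf 75}, 1092--1099. arXiv:1601.00823.

{\sc Kalman, R.E.}, 1965, Irreducible realizations and the degree of a
rational matrix. {\em J. Soc. Ind. Appl. Math.}, {\bf 13}, 520--544.

{\sc Kaplansky, I.}, 1954, {\em Infinite Abelian Groups} (Ann Arbor:
University of Michigan Press).

{\sc Kuijper, M.}, and {\sc Pinto, R.}, 2009, On minimality of
convolutional ring encoders. {\em IEEE Trans. Inform. Theory}, {\bf 55},
4890--4897. arXiv:0801.3703.

{\sc Lech, C.}, 1960, Note on multiplicities of ideals. {\em Ark. Mat.},
{\bf 4}, 63--86.

{\sc Lipman, J.}, and {\sc Sathaye, A.}, 1981, Jacobian ideals and a
theorem of Brian\c con--Skoda. {\em Michigan Math. J.}, {\bf 28},
199--222.

{\sc Lustig, G.}, 1955, \"Uber die Zetafunktion einer arithmetischen
Mannigfaltigkeit. {\em Math. Nachr.}, {\bf 14}, 309--330.

{\sc Morf, M., L\'evy, B.C.}, and {\sc Kung, S.-Y.}, 1977, New results in
2-D systems theory, Part I. {\em Proc. IEEE}, {\bf 65}, 861--872.

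{\sc Prasad, A., Singla, P.}, and {\sc Spallone, S.}, 2015, Similarity of
matrices over local rings of length two. {\em Indiana Univ. Math. J.},
{\bf 64}, 471--514. arXiv:1212.6157.

{\sc Rouchaleau, Y., Wyman, B.F.}, and {\sc Kalman, R.E.}, 1972,
Algebraic structure of linear dynamical systems, III: Realization theory
over a commutative ring. {\em Proc. Nat. Acad. Sci. USA}, {\bf 69},
3404--3406.

{\sc Seshadri, C.S.}, 1958, Triviality of vector bundles over the affine
space $K^2$. {\em Proc. Nat. Acad. Sci. USA}, {\bf 44}, 456--458.

{\sc Sontag, E.D.}, 1976, Linear systems over commutative rings: A
survey. {\em Ricerche di Automatica}, {\bf 7}, 1--34.

{\sc Vazirani, V.V., Saran, H.}, and {\sc Rajan, B.S.}, 1996, An
efficient algorithm for constructing minimal trellises for codes over
finite abelian groups. {\em IEEE Trans. Inform. Theory}, {\bf 42},
1839--1854.

\end{document}
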